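\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Cr}{\mathrm{Cr}}

\title{Two-Clock Hourglass Automata in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that language emptiness for hourglass automata with at
most two clocks is decidable in polynomial time, with the clock capacities
written in binary. It was known to be decidable through a region graph of
exponential size. We also show that the pairs of capacities giving a nonempty
language form a regular set when encoded by the steps of Euclid's algorithm, so
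the problem is in PSPACE when both capacities are unknown. These results extend
to \emph{prompt} automata, which can be forced to react at the moment a clock
runs out. We then prove that emptiness is undecidable for prompt automata with
three clocks, even if no clock is ever stopped, and for the original model with
four clocks that may be stopped. Three clocks without promptness remain open.
\end{abstract}

\section{Introduction}

Hybrid systems~\cite{ach95} couple a finite control with real variables that
evolve continuously. Alur and Dill~\cite{ad94} show that language emptiness is
PSPACE-complete for timed automata, where all the variables are clocks.
Fearnley and Jurdzi\'nski~\cite{fj15} show that two clocks already give
PSPACE-hardness when constants are written in binary.

Small extensions of timed automata can make emptiness undecidable. Bouyer et
al.~\cite{bdfp04} classify many clock updates in this respect. B\'erard and
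Dufourd~\cite{bd00} allow guards on sums of clocks, and obtain decidability with
two clocks and undecidability with four. Manasa et al.~\cite{mkn08} obtain
undecidability with three clocks by also allowing updates such as $x:=d-y$, and
Krishna et al.~\cite{klr26} have recently shown that these updates are not
needed. Unknown constants are another source of undecidability. Tan and
Wang~\cite{tw26} prove that reachability is undecidable with two clocks and two
integer parameters, even if, after one initial guard, each clock is compared
only with its own parameter and with~$1$.

Osada, French, Reynolds and Smallbone~\cite{ofrs14} introduce hourglass
automata. A clock $x$ ranges over $[0,c_x]$, can be reversed or stopped, and is
compared only with $0$ and with its \emph{capacity} $c_x$. Their main theorem is
that emptiness is decidable for at most two clocks, and they ask what happens
with more. Their region graph grows with the product of the capacities, so it
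gives an algorithm in exponential time or polynomial space. We know of no better
bound in the literature. Their proof passes through a class that contains the
two-clock timed automata, and emptiness for that class is PSPACE-hard.

We improve this theorem in two ways. With at most two clocks and binary
capacities, emptiness is decidable in polynomial time (Theorem~\ref{thm:p}).
Moreover, one finite automaton, reading the steps of Euclid's algorithm on the
two capacities, decides emptiness for all capacities at once. We can therefore
decide in polynomial space whether some, or every, choice of capacities gives a
nonempty language (Theorem~\ref{thm:regular}). This contrasts with the result of
Tan and Wang, where the clocks can also be compared with~$1$. Both theorems allow
clocks to be stopped. They also hold for \emph{prompt} automata, which can forbid
time to pass once a clock has run out.

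For prompt automata the bound of two clocks is sharp: three clocks of capacity
$1$ give undecidability without any stopping (Theorem~\ref{thm:three}). Without
promptness, we prove undecidability for four clocks of capacity $1$ that may be
stopped (Theorem~\ref{thm:four}).

As an example, start a 7-minute and an 11-minute hourglass together and turn
each one over exactly when it runs out. They first run out together after 77
minutes, when the smaller has been emptied 11 times. A prompt automaton can
follow this procedure and accept if that number is even. With capacities $a$ and
$b$, it accepts exactly when $b/\gcd(a,b)$ is even, after about
$(a+b)/\gcd(a,b)$ flips. Runs can thus be exponentially long in the size of the
input, and our algorithm must avoid following them.

We first reduce the two clocks to a single real register, and then shorten the
range of that register as in Euclid's algorithm. The shortening step is Rauzy
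induction~\cite{rauzy79} for two intervals. Agol et al.~\cite{aht06} accelerate
such steps to count orbits of interval pairings in polynomial time, and Tan and
Wang apply both tools to the automaton in their reduction. Our moves are
directed and may have a continuum of outcomes, so we carry order relations
through the induction and compose them as in the point algebra of Vilain and
Kautz~\cite{vk86}. Our undecidability proofs use Minsky's encoding of two
counters in one integer~\cite{minsky67}. The four-clock proof allows one-sided
errors and excludes them by a final check, an idea familiar from reset
nets~\cite{dfs98}. Related continuous results are those of Henzinger and
Raskin~\cite{hr00} on robust undecidability and of
Balasubramanian~\cite{bala24} on continuous counters with resets.

\section{Applications}

Osada et al.\ suggest reading an hourglass as a silo. Consider two silos that
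are filled and drained at a common rate, under a controller that observes only
whether each is empty or full. Our results address two questions about such a
plant.
\begin{itemize}
\item \emph{Verification.} For given sizes, we can check whether an error
location is reachable at a cost polynomial in the size of the controller and the
number of digits of the sizes.
\item \emph{Design.} If the sizes are still to be chosen, we can compute a finite
description of all safe pairs of sizes, and decide whether there is one.
\end{itemize}
A separate deadline, such as the cooking time in an egg-timer puzzle, is a third
quantity and is not covered by these results.

\section{Hourglass Automata}

\subsection{Preliminaries}

The \emph{Euclid word} $E(a,b)\in\{\sL,\sR\}^*$ of two positive integers is empty
if $a=b$, is $\sL\,E(a-b,b)$ if $a>b$, and is $\sR\,E(a,b-a)$ if $a<b$. It
depends only on $a/b$, and every word is the Euclid word of exactly one coprime
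pair. If $a$ and $b$ have $\ell$ bits, the lengths $k_1,\dots,k_r$ of its maximal
blocks of equal letters satisfy $\sum_i(1+\log k_i)=O(\ell)$, and Euclid's
algorithm computes them in time $O(\ell^2)$.

A \emph{two-counter machine} is a deterministic program with two counters,
initially zero. An instruction either increments a counter, or branches on
whether a counter is zero and decrements it if it is not. It is undecidable
whether such a machine halts with both counters zero~\cite{minsky67}.

\subsection{Syntax}

\begin{definition}[\cite{ofrs14}]
An \emph{hourglass automaton} is a tuple $(\Sigma,S,S_i,S_f,X,I,T)$. Here
$\Sigma$ is a finite alphabet, $S$ is a finite set of locations with initial and
final subsets $S_i$ and $S_f$, and $X$ is a finite set of clocks, each with a
positive integer capacity $c_x$. A \emph{constraint} is a conjunction of strict
or non-strict comparisons of clocks $x$ with $0$ or $c_x$. The map $I$ gives each
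location a constraint, its \emph{invariant}. A transition in the finite set $T$
has a source and a target location, a letter, a constraint called its
\emph{guard}, a set of clocks to \emph{flip} and a set of clocks to
\emph{toggle}.
\end{definition}

\begin{definition}
A \emph{prompt hourglass automaton} also has a set $W(s)\subseteq X$ of
\emph{watched} clocks for each location $s$. Hourglass automata are the special
case where these sets are empty.
\end{definition}

\subsection{Timed Languages}

A state is a triple $(s,v,\delta)$. The valuation $v$ satisfies $I(s)$ and has
$v(x)\in[0,c_x]$. The map $\delta$ records the direction of each clock and
whether it is running or stopped. Initially $s\in S_i$, and all clocks are $0$
and running forwards. A running clock has \emph{run out} if it is at the bound
towards which it is directed.

During a delay, each running clock changes at rate $1$ or $-1$ until it runs out,
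and then stays at its bound. The invariant must hold throughout, endpoints
included. A delay of length $t$ is allowed only if no watched clock has run out
at any time in $[0,t)$. A transition can be taken when its guard holds. It leaves
$v$ unchanged, reverses the flipped clocks, and switches the toggled clocks
between running and stopped. The language consists of the timed words read by
finite runs from an initial state to a final location. It is nonempty exactly
when a final location is reachable.

Promptness matters because the invariant $x\le c_x$ is always true of a clock
that stays at its bound, and so cannot force a reaction. In the timed automata
with the update $x:=c_x-x$ that are used in the proofs of~\cite{ofrs14}, clocks
can pass their bounds, and this invariant does force a reaction. Watched clocks
provide the same ability.

\section{Euclid's Algorithm for Two Clocks}

Fix a prompt hourglass automaton with two clocks, adding unused clocks if it has
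fewer. Let $n$ be its size without the capacities, and name the clocks so that
their capacities satisfy $a\ge b$. We translate it into a planar system, then
into a register program, and then into a network. Each object has size $O(n)$,
and its description does not depend on $a$ and $b$.

\subsection{Planar Systems}

Let $\Omega=[0,a]\times[0,b]$. Its nine \emph{faces} are the products of one of
$\{0\},(0,a),\{a\}$ with one of $\{0\},(0,b),\{b\}$. They are the interior, four
open sides and four corners. Let $D=\{-1,0,1\}^2$.

\begin{definition}
A \emph{planar system} is a finite directed graph whose vertices, called
\emph{modes}, each have a face $F_q$, and whose edges have labels in $D$. An edge
from $q$ to $q'$ labelled $d$ allows the step $(q,z)\to(q',z+td)$ whenever $t>0$,
$z\in F_q$ and $z+td\in F_{q'}$. There are a source mode and a target mode, both
with face $\{(0,0)\}$. The system \emph{accepts} if a sequence of steps leads
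from the source to the target.
\end{definition}

\begin{lemma}\label{lem:planar}
We can construct a planar system of size $O(n)$ that, for all $a\ge b$, accepts
exactly when the language is nonempty.
\end{lemma}

\begin{proof}
Every constraint has a constant truth value on each face. Take as modes the
triples $(s,\delta,F)$ such that $I(s)$ holds on $F$. Each transition whose guard
holds on $F$ gives edges labelled $0$ between the corresponding modes.

The open segment between a point of $F$ and a different point of $F'$ lies in a
face $G$ determined by $F$ and $F'$. Suppose that $I(s)$ holds on $G$ and that no
watched clock has run out on $G$. Let $d$ be the vector of rates given by
$\delta$, with rate $0$ for clocks that are stopped or have run out on $G$. If
$d\ne0$, add an edge labelled $d$ from $(s,\delta,F)$ to $(s,\delta,F')$. Its
steps are legal delays. Conversely, cutting a delay at the moments when a clock
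runs out divides it into such steps and possibly a part where nothing moves.

Add a source with edges labelled $0$ to the initial modes. Finally, add one new
mode for each face, connect these nine modes by all possible edges, and let every
mode with a final location enter them by an edge labelled $0$. From there the
origin can always be reached, and the new mode at the origin is the target.
\end{proof}

Fix a path $q_0,\dots,q_m$ from the source to the target, with labels
$d_1,\dots,d_m$, and write $F_i=F_{q_i}$. For $t\in\R^m$ let
$z_i(t)=\sum_{j\le i}t_jd_j$. Call $t$ a \emph{run} if $t_i>0$ and
$z_i(t)\in F_i$ for all $i$. Call it a \emph{weak run} if $t_i\ge0$ and $z_i(t)$
lies in the closure $\overline{F_i}$ for all $i$. An index $i$ with
$t_id_i\neq0$ is a \emph{move}.

Weak runs can be pushed almost entirely onto the boundary of $\Omega$.

\begin{lemma}\label{lem:normal}
If the path has a weak run, then it has one in which $t_i=0$ whenever $d_i=0$,
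and in which the moves between any two consecutive boundary points of
$z_0,\dots,z_m$ have linearly independent directions. In particular, there are at
most two such moves.
\end{lemma}

\begin{proof}
The weak runs with $t_i=0$ whenever $d_i=0$ form a nonempty bounded polytope. Let
$t$ be a vertex. Suppose $z_k$ and $z_l$ are on the boundary and $z_i$ is
interior for $k<i<l$. A linear dependence among the moves in $(k,l]$ gives a
vector $h\ne0$, supported on those moves, with $\sum_ih_id_i=0$. Replacing $t$ by
$t\pm\varepsilon h$ changes only positive entries of $t$, and only the points
$z_i$ with $k<i<l$. These points are interior, so $\overline{F_i}=\Omega$. Hence
both $t+\varepsilon h$ and $t-\varepsilon h$ are weak runs for small
$\varepsilon>0$, which is impossible at a vertex.
\end{proof}

We next show that a finite memory, following any weak run, can tell whether a
true run exists. For $z\in\overline F$, let $\Dir(F,z)$ be the set of vectors $w$
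such that $z+\varepsilon w\in F$ for all sufficiently small $\varepsilon>0$. It
depends only on $F$ and on the face containing $z$. Given a weak run $t$, define
\begin{equation}\label{eq:cone}
C_0=\{0\},\qquad C_i=(C_{i-1}+J_id_i)\cap\Dir(F_i,z_i(t)),
\end{equation}
where $J_i=\R$ if $t_i>0$, and $J_i=(0,\infty)$ if $t_i=0$.

\begin{lemma}\label{lem:cone}
For any weak run $t$, the path has a run if and only if $C_m\neq\emptyset$. All
the sets $C_i$ belong to one fixed finite family.
\end{lemma}

\begin{proof}
By \eqref{eq:cone}, $C_m$ is nonempty exactly when there is an $h\in\R^m$ with
$h_i\in J_i$ and $z_i(h)\in\Dir(F_i,z_i(t))$ for all $i$. For such an $h$, the
vector $t+\varepsilon h$ is a run when $\varepsilon>0$ is small. Conversely, if
$t'$ is a run then $h=t'-t$ has these properties, since the segment from a point
of $\overline{F_i}$ to a point of $F_i$ lies in $F_i$, except possibly for its
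first point.

Divide the plane into 17 pieces: the origin, the eight open rays with directions
in $D\setminus\{0\}$, and the eight open sectors between them. Each set
$\Dir(F,z)$ is a union of pieces. The sum of a piece and $(0,\infty)d$ is the
relative interior of a cone generated by at most three vectors of $D$, and is
therefore a union of pieces. Since $\R d$ is the union of $(0,\infty)d$, its
negative and the origin, every $C_i$ is a union of pieces by induction.
\end{proof}

\subsection{Register Programs}

\begin{definition}
A \emph{register program} is a finite directed graph of control states with one
real register $u$. Each edge carries one of the following instructions:
\begin{itemize}
\item $u:=u\pm a$ or $u:=u\pm b$;
\item a test $u<0$, $u=0$ or $u>0$;
\item \emph{up} or \emph{down}, replacing $u$ by any larger or any smaller value,
respectively;
\item \emph{nudge}, replacing $u$ by any value in $(u,u+b)$.
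\end{itemize}
It \emph{accepts} if it can go from its source state with $u=0$ to its target
state with $u=0$.
\end{definition}

For the moment, also allow the instruction $u:=-u$. Call a relation between real
numbers \emph{simple} if it is a finite union of compositions of instructions,
the same for all $a\ge b$. A \emph{constant} is an expression $ia+jb$ with fixed
integers $i,j$. Simple relations are closed under union, composition and inverse,
as the inverse of nudge is $u:=u-b$ followed by nudge. They include comparison
with a constant, choice of an arbitrary value, and assignment of a constant.

For $d\in D\setminus\{0\}$, let $\lambda_d$ be the linear form among
$x,\ y,\ x+y,\ x-y$ that vanishes on $d$. Its value identifies a line with
direction $d$.

\begin{lemma}\label{lem:cross}
For non-parallel $e,d\in D\setminus\{0\}$, the following relation is simple:
\[
\Cr_{e,d}=\{(\lambda_e(z),\lambda_d(z)) : z\in(0,a)\times(0,b)\}.
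\]
\end{lemma}

\begin{proof}
Let $f$ and $g$ have the form $\pm u$ plus a constant, and let $c$ be a constant
with $f(u)<c<g(u)$. Then $f(u)<u'<g(u)$ can be implemented by \emph{splitting at
$c$}: either apply $f$, go up and test $u'\le c$, or apply $g$, go down and test
$u'\ge c$.

The reflections $x\mapsto a-x$ and $y\mapsto b-y$ permute the four forms, up to
signs and constants. Up to these reflections and inversion, four pairs of forms
remain.
\begin{enumerate}
\item For $(x,y)$, the relation is $0<u<a$ and $0<u'<b$.
\item For $(x,x+y)$, it is $0<u<a$ and $u<u'<u+b$. Test and nudge.
\item For $(y,x+y)$, it is $0<u<b$ and $u<u'<u+a$. Test and split at $b$.
\item For $(x-y,x+y)$, it is $-b<u<a$ and $|u|<u'<\min(u+2b,\,2a-u)$. If
$-b<u\le0$, the range of $u'$ is $(-u,u+2b)$, and we split at $b$. If
$0\le u\le a-b$, it is $(u,u+2b)$, and we nudge twice. If $a-b\le u<a$, it is
$(u,2a-u)$, and we split at $a$.\qedhere
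\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:program}
There are an absolute integer constant $M$ and a register program of size $O(n)$,
without the instruction $u:=-u$, such that the following hold for all $a\ge b$.
If the program accepts, then the language is nonempty. If the language is
nonempty, then the program accepts with $|u|<M(a+b)$ throughout.
\end{lemma}

\begin{proof}
Let $G\neq G'$ be faces. In each coordinate where their factors differ, $z'-z$
has the same nonzero sign for all $z\in G$ and $z'\in G'$. Say that $d$
\emph{leads from $G$ to $G'$} if it has this sign in each such coordinate. For
$z\in G$, $z'\in G'$ and $d\ne0$, we then have
\begin{equation}\label{eq:leads}
z'\in z+(0,\infty)d\iff d\text{ leads from }G\text{ to }G'
\text{ and }\lambda_d(z)=\lambda_d(z').
\end{equation}
Represent a point of an open side by its free coordinate, and a corner by $0$.
For a boundary face $G$, let $\Lambda_{G,d}$ relate the representative of each
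$z\in G$ to $\lambda_d(z)$. This relation is simple: after a range test, its
output is a constant, or $\pm u$ plus a constant.

The program guesses a path of the planar system together with a weak run. Its
control stores the mode $q_i$, the set $C_i$ and the face $G$ containing $z_i$.
If $G$ is a boundary face, the register represents $z_i$. If $G$ is the interior,
the control also stores the direction $e$ in which the interior was entered, and
the register holds $\lambda_e(z_i)$. To follow an edge labelled $d$ into a mode
$q'$, the program chooses a face $G'\subseteq\overline{F_{q'}}$ and one of five
options. Options 3--5 require that $G\ne G'$ and that $d$ leads from $G$ to $G'$.
\begin{enumerate}
\item If $G'=G$, it may keep the register, and any stored direction, unchanged.
\item If $G'=G$ is a side parallel to $d\ne0$, it may go up or down according to
$d$, and test that the result represents a point of $G$.
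\item If $G$ and $G'$ are boundary faces, it may apply $\Lambda_{G,d}$ and then
$\Lambda_{G',d}^{-1}$.
\item If $G'$ is the interior, it may apply $\Lambda_{G,d}$ and store $e=d$.
\item If $G$ is the interior and $d$ is not parallel to $e$, it may apply
$\Cr_{e,d}$ and then $\Lambda_{G',d}^{-1}$.
\end{enumerate}
Option 1 stands for a zero delay and the others for positive delays. The program
updates $C_i$ by \eqref{eq:cone} and requires it to stay nonempty. It starts at
the source mode and accepts at the target mode.

In an accepting computation, each use of option 4 is followed by uses of option 1
and then by one use of option 5. The pair chosen there from $\Cr_{e,d}$
determines the interior point. By \eqref{eq:leads}, the computation describes a
weak run, and it has $C_m\ne\emptyset$. The language is then nonempty by
Lemmas~\ref{lem:cone} and~\ref{lem:planar}.

Conversely, suppose a path has a run. The five options cover every step of the
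weak run given by Lemma~\ref{lem:normal}, and its sets $C_i$ are nonempty by
Lemma~\ref{lem:cone}. So the program accepts. All representatives and values of
forms have absolute value at most $a+b$. The finitely many implementations given
above need only intermediate values that differ from these by a sign and a
bounded multiple of $a+b$. This gives the constant $M$.

Finally, remove $u:=-u$ by keeping a sign in the control and storing $\pm u$.
While the sign is negative, additions and tests are mirrored, up and down are
exchanged, and nudge is replaced by its inverse. This increases $M$ by at most
one.
\end{proof}

\subsection{Networks}

An interval of length $a+b$ can be cut into lengths $a,b$ or into lengths $b,a$.
Passing from one cutting to the other adds $b$ modulo $a+b$. Networks record
this operation in a form that survives a step of Euclid's algorithm.

\begin{definition}
A \emph{network} is a finite directed graph with \emph{point nodes},
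\emph{A-nodes} and \emph{B-nodes}. An edge between any two nodes may be labelled
$\top$. An edge between two A-nodes or two B-nodes may also be labelled $=$, $<$
or $>$, and an edge between two A-nodes may also be labelled $\prec$ or $\succ$.
Parallel edges with different labels are allowed.

The network has a set of disjoint \emph{seams}. A seam is a sextuple
$(A,P,B;\,B',P',A')$ of A-nodes $A,A'$, point nodes $P,P'$ and B-nodes $B,B'$.
The source and the target are point nodes outside the seams. The network is
\emph{reduced} if all its A-nodes and B-nodes belong to seams.
\end{definition}

We interpret a network at a pair of widths $\alpha,\beta>0$. A point node has one
\emph{position}, an A-node has the positions $(0,\alpha)$, and a B-node has the
positions $(0,\beta)$. The \emph{cells} of an A-node are the nonempty sets
\[
(0,\alpha)\cap[\alpha-j\beta,\ \alpha-(j-1)\beta),\qquad j\ge1.
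\]
An edge labelled $\top$ leads from every position of its first node to every
position of its second. An edge labelled $=$, $<$ or $>$ leads from $s$ to $s'$
when $s=s'$, $s<s'$ or $s>s'$. The labels $\prec$ and $\succ$ mean $<$ and $>$
with the additional condition that $s$ and $s'$ are in the same cell.

In a seam, the \emph{lower row} $A,P,B$, laid end to end, forms the interval
$(0,\alpha+\beta)$. So does the \emph{upper row} $B',P',A'$. We may pass in
either direction between the two positions that lie at the same place in this
interval. The network \emph{accepts at $(\alpha,\beta)$} if the target is
reachable from the source through edges and seams.

\begin{lemma}\label{lem:network}
We can construct a reduced network with $O(n)$ nodes that, for all $a\ge b$,
accepts at $(a,b)$ exactly when the language is nonempty.
\end{lemma}

\begin{proof}
In the program of Lemma~\ref{lem:program}, replace $u:=u\pm a$ by
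$u:=u\pm(a+b)$ followed by $u:=u\mp b$, and increase $M$ by one. It is enough to
simulate the program on the values $u=m(a+b)+t$ with integer $-M\le m<M$ and
$0\le t<a+b$. For each control state and each $m$, take a point node $Z$ for
$t=0$ and a seam for $0<t<a+b$. The source and target are the nodes $Z$ with
$m=0$ of the source and target states.

An instruction gives edges from the nodes of its first state to those of its
second. Below, $m$ is unchanged unless a subscript $+$ indicates $m+1$, and edges
that would leave the range of $m$ are omitted.
\begin{itemize}
\item The sign of $u$ is constant on each node. Tests and additions of
$\pm(a+b)$ therefore just copy the appropriate nodes among $Z,A,P,B$, using $=$
on intervals and $\top$ on points, with the appropriate change of $m$.
\item The instruction $u:=u+b$ gives the edges
\[
Z\xrightarrow{\top}P',\qquad A\xrightarrow{=}A',\qquad
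P\xrightarrow{\top}Z_+,\qquad B\xrightarrow{=}B'_+ .
\]
The instruction $u:=u-b$ uses the inverse correspondence.
\item For up, order the nodes $Z,A,P,B$ for all $m$ by the values they represent.
Add $\top$ from each node to every later node, and $<$ from each interval node to
its counterpart. Down is symmetric.
\item For nudge with $t=0$ or $t\ge a$, use
\[
Z\xrightarrow{\top}B',\qquad P\xrightarrow{\top}B,\qquad
B\xrightarrow{<}B,\qquad B\xrightarrow{\top}Z_+,\qquad B\xrightarrow{>}B'_+ .
\]
\end{itemize}
It remains to treat nudge with $0<t<a$. Regard $P,B$, which cover $[a,a+b)$, as
one further cell after those of $A$. Then $t+b$ lies in the cell following that
of $t$. Hence $t<t'<t+b$ exactly when $t'$ is above $t$ in the cell of $t$, or
below $t+b$ in the cell of $t+b$. The first case is an edge
$A\xrightarrow{\prec}A$. For the second, go by $A\xrightarrow{=}A'$ to a new
auxiliary seam, arriving at $t+b$, and leave that seam by
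$A\xrightarrow{\succ}A$, $B\xrightarrow{>}B$ or $B\xrightarrow{\top}P$.
\end{proof}

\subsection{Shortening a Network}

\begin{lemma}\label{lem:eliminate}
In a network with $N$ nodes, let $U$ be a set of point nodes and B-nodes outside
the seams, containing neither the source nor the target. In time $O(N^3)$ we can
delete $U$ and add edges so that, at all widths, reachability between positions
of the remaining nodes is unchanged.
\end{lemma}

\begin{proof}
Edges that meet $U$ have labels in $\{=,<,>,\top\}$. An open interval is dense and
has no endpoints, so these relations compose as follows: $=$ is neutral, $<$
followed by $<$ is $<$, $>$ followed by $>$ is $>$, and every other composition
is $\top$. For each path between remaining nodes whose inner nodes are in $U$,
add an edge with the composed label. These edges are found by one transitive
closure in a graph with four copies of each node, one for each value of the label
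composed so far.
\end{proof}

\begin{lemma}\label{lem:euclid}
Let $\mathcal N$ be a reduced network with $N$ nodes, and let $k\ge1$. In time
$O(N^3(1+\log k))$ we can compute reduced networks $\sL_k(\mathcal N)$ and
$\sR_k(\mathcal N)$, with the same nodes and seams as $\mathcal N$, such that for
all widths:
\begin{enumerate}
\item if $\alpha>k\beta$, then $\mathcal N$ accepts at $(\alpha,\beta)$ exactly
when $\sL_k(\mathcal N)$ accepts at $(\alpha-k\beta,\beta)$;
\item if $\beta>k\alpha$, then $\mathcal N$ accepts at $(\alpha,\beta)$ exactly
when $\sR_k(\mathcal N)$ accepts at $(\alpha,\beta-k\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $\alpha'=\alpha-k\beta$. We first describe a network of widths
$(\alpha',\beta)$ with the same positions and steps as $\mathcal N$, and then
compress it.

\emph{Cutting the nodes.} Cut each A-node $\nu$ into its \emph{head}
$\nu_0=(0,\alpha')$, which is a new A-node, and the $k$ cells that follow it.
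Counted from the left, the $j$th of these consists of a point node $p_j(\nu)$ at
$\alpha'+(j-1)\beta$ and a B-node $b_j(\nu)$. \emph{Layer $j$} consists of the
nodes $p_j(\nu),b_j(\nu)$ for all $\nu$, and layer $0$ consists of the heads.

\emph{Cutting the edges.} An edge labelled $\top$ becomes $\top$ between all
pieces of its two nodes. Any other edge between A-nodes keeps its label between
the heads. This is also correct for $\prec$ and $\succ$, since the cells of a
head are cells of the old node. Within each layer $j\ge1$, the edge gives
\[
\begin{array}{ll}
p_j\xrightarrow{\top}p_j,\quad b_j\xrightarrow{=}b_j
 &\text{for the label }=,\\
p_j\xrightarrow{\top}b_j,\quad b_j\xrightarrow{<}b_j
 &\text{for the labels }<\text{ and }\prec,\\
b_j\xrightarrow{\top}p_j,\quad b_j\xrightarrow{>}b_j
 &\text{for the labels }>\text{ and }\succ.
\end{array}
\]
In addition, the label $<$ gives $\top$ from each piece of the first node to all
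pieces of the second in later layers, and $>$ does the same for earlier layers.
Edges that meet no A-node are unchanged.

\emph{Cutting the seams.} In a seam $(A,P,B;\,B',P',A')$, the part
$(0,\alpha'+\beta)$ is covered by the two rows of
\[
\bigl(A_0,\ p_1(A),\ b_1(A);\ \ B',\ P',\ A'_0\bigr),
\]
and we take this as the new seam. For $1\le j\le k$, the part
$[\alpha'+j\beta,\ \alpha'+(j+1)\beta)$ is covered in the upper row by
$p_j(A'),b_j(A')$. In the lower row it is covered by $p_{j+1}(A),b_{j+1}(A)$ if
$j<k$, and by $P,B$ if $j=k$. We replace this part of the seam by ordinary edges
in both directions, labelled $\top$ between the points and $=$ between the
B-nodes. Call these edges \emph{links}.

No position or step has changed. Now apply Lemma~\ref{lem:eliminate} to delete
everything except the new seams and the point nodes that were originally outside
the seams. Giving the nodes of each new seam the names of the old ones yields a
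network with the required property.

\emph{Computing it quickly.} We avoid writing down all $k$ layers. Let $H_m$ be
the graph on $m$ consecutive layers of positive index, with all edges and links
between their nodes. It does not depend on which $m$ layers are taken. For each
original A-node $\nu$, give $H_m$ two extra point nodes: $\mathrm{in}(\nu)$, with
edges labelled $\top$ to all pieces of $\nu$ in $H_m$, and $\mathrm{out}(\nu)$,
with such edges from all those pieces. The \emph{ports} of $H_m$ are these extra
nodes and the nodes of its first and last layers. A \emph{summary} of $H_m$ is a
graph on its $O(N)$ ports with the same reachability between their positions.

We obtain $H_{m+m'}$, up to auxiliary point nodes, by placing $H_m$ before
$H_{m'}$ and adding the following, with subscripts $1$ and $2$ for the two parts:
\begin{itemize}
\item the links between the last layer of the first part and the first layer of
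the second;
\item $\mathrm{out}_1(\nu)\xrightarrow{\top}\mathrm{in}_2(\nu')$ for each
original edge $\nu\to\nu'$ between A-nodes labelled $<$ or $\top$;
\item $\mathrm{out}_2(\nu)\xrightarrow{\top}\mathrm{in}_1(\nu')$ for each such
edge labelled $>$ or $\top$;
\item new nodes $\mathrm{in}(\nu)$ and $\mathrm{out}(\nu)$, with
$\mathrm{in}(\nu)\xrightarrow{\top}\mathrm{in}_i(\nu)$ and
$\mathrm{out}_i(\nu)\xrightarrow{\top}\mathrm{out}(\nu)$ for $i=1,2$.
\end{itemize}
Paths through the extra nodes give exactly the required edges labelled $\top$
between the two parts. All additions meet the parts only at ports, so we may use
summaries in place of the parts. One application of Lemma~\ref{lem:eliminate}
then gives a summary of $H_{m+m'}$. Repeated doubling gives a summary of $H_k$ in
time $O(N^3(1+\log k))$.

Every edge between layers $1,\dots,k$ and the rest of the network is either a
link at layer $k$, or one of a family of edges labelled $\top$ to or from all
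pieces of some $\nu$ in these layers. Such a family can be routed through
$\mathrm{in}(\nu)$ or $\mathrm{out}(\nu)$. The new seams meet these layers only
in layer $1$. We may therefore substitute the summary for the layers before the
final deletion, which then takes time $O(N^3)$.

(2) If $\beta>k\alpha$, an A-node has a single cell, so we may replace $\prec$
and $\succ$ by $<$ and $>$. Without these labels, the definition of a network is
symmetric under exchanging A-nodes with B-nodes and the lower rows with the upper
rows. Apply (1) after this exchange, and then exchange back.
\end{proof}

\begin{lemma}\label{lem:equal}
Whether a network accepts at $(\alpha,\alpha)$ does not depend on $\alpha$, and
can be decided by a graph search.
\end{lemma}

\begin{proof}
Each seam now identifies $A$ with $B'$, $P$ with $P'$, and $B$ with $A'$. Along
every edge, every position has at least one successor. Hence every path of nodes,
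using edges and these identifications, lifts to a path of positions. The target
has only one position, so acceptance is reachability between nodes.
\end{proof}

\begin{theorem}\label{thm:p}
Language emptiness for hourglass automata with at most two clocks, prompt or not,
is decidable in polynomial time. If the automaton has size $n$ without its
capacities, and the capacities have $\ell$ bits, time $O(n^3\ell+\ell^2)$
suffices.
\end{theorem}

\begin{proof}
Construct the network of Lemma~\ref{lem:network} and compute the block lengths of
$E(a,b)$. For each block $\sL^k$ or $\sR^k$ in turn, apply $\sL_k$ or $\sR_k$. By
Lemma~\ref{lem:euclid}, this preserves acceptance while the widths follow
Euclid's algorithm. At the end both widths equal $\gcd(a,b)$, and
Lemma~\ref{lem:equal} gives the answer. The network always has $O(n)$ nodes, and
the block lengths satisfy $\sum_i(1+\log k_i)=O(\ell)$.
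\end{proof}

\begin{theorem}\label{thm:regular}
Take a two-clock hourglass automaton of size $n$, prompt or not, with unspecified
capacities. We can construct a deterministic finite automaton with $2^{O(n^2)}$
states that, for all positive integers $a,b$, accepts $E(a,b)$ exactly when the
language with capacities $a,b$ is nonempty. It is decidable in polynomial space
whether the language is nonempty for some pair of capacities, and whether it is
nonempty for every pair.
\end{theorem}

\begin{proof}
First consider $a\ge b$. The network of Lemma~\ref{lem:network} does not depend on
$a$ and $b$. Take it as the initial state, and take as states all networks with
the same $N=O(n)$ nodes and the same seams. There are at most $2^{6N^2}$ of them.
The letters $\sL$ and $\sR$ act by $\sL_1$ and $\sR_1$, and a state is accepting
if it accepts at equal widths. Lemmas~\ref{lem:euclid} and~\ref{lem:equal} show
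that this automaton is correct. For $a<b$, use the same construction with the two
clocks and the two letters exchanged. This case applies exactly when the word
begins with $\sR$, so the first letter selects the automaton to use.

Every word is a Euclid word, so the last two questions ask whether an accepting
state is reachable and whether no rejecting state is reachable. States have
polynomial size, and successors and acceptance are computable in polynomial time.
Guessing a word letter by letter and applying Savitch's theorem gives both space
bounds.
\end{proof}

\section{More Than Two Clocks}

In this section all capacities are $1$, and we reduce from two-counter machines.

\subsection{Prompt Flips}

\begin{theorem}\label{thm:three}
Language emptiness is undecidable for prompt hourglass automata with three clocks
of capacity $1$, even if no clock is ever toggled.
\end{theorem}

\begin{proof}
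The clocks are $x,y,z$, and all are watched everywhere. Every location has loops
that flip a clock when it is at a bound. At time $\tau$, let $r\in[0,1]$ be the
time until a clock runs out, and call $\theta=\tau+r\in\R/\Z$ its \emph{phase}.
Delays preserve phases, because no clock can rest at a bound. A flip replaces $r$
by $1-r$, and hence $\theta$ by $2\tau-\theta$. A clock is at a bound exactly when
$\tau\equiv\theta\pmod 1$. The loops therefore preserve phases, and they allow any
amount of time to pass in any location.

We flip $x$ only in these loops, so its phase stays $0$. Let $\xi$ and $\zeta$ be
the phases of $y$ and $z$. The following operations are available.
\begin{itemize}
\item We test two phases for equality or inequality by waiting until one clock is
at a bound and checking whether the other is.
\item We give $\xi$ or $\zeta$ an arbitrary value by flipping its clock at an
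arbitrary time. Following this with an equality test copies one phase to another.
\item Flipping $z$ when $x$ is at a bound gives $\zeta:=-\zeta$. Flipping it when
$y$ is at a bound gives $\zeta:=2\xi-\zeta$. The two orders of these flips give
$\zeta:=\zeta+2\xi$ and $\zeta:=\zeta-2\xi$.
\end{itemize}

Let $K$ be the order of $2\xi$ in the group $\R/\Z$. Set $\zeta:=0$ and repeat
$\zeta:=\zeta+2\xi$ until $\zeta$ first returns to $0$. This takes exactly $K$
rounds and leaves $\xi$ unchanged. By counting rounds in the finite control, we
can check that $K=15$, or determine $K$ modulo $9$ or $25$.

We represent counter values $i,j$ by $K=3^{i+1}5^{j+1}$. Initially we guess $\xi$
and check that $K=15$. The first counter is zero exactly when $9\nmid K$, and the
second exactly when $25\nmid K$. Let $p\in\{3,5\}$ be the prime of the counter to
be changed.

To decrement, set $\zeta:=\xi$, add $2\xi$ to $\zeta$ exactly $(p-1)/2$ times, and
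set $\xi:=\zeta$. This replaces $\xi$ by $p\xi$, and hence $K$ by $K/p$.

To increment, set $\zeta:=\xi$, guess a new phase $\xi'$ for $y$, subtract $2\xi'$
from $\zeta$ exactly $(p-1)/2$ times, and check that $\zeta=\xi'$. The check says
that $p\xi'=\xi$, which always has a solution. For any solution, the order $K'$ of
$2\xi'$ satisfies $K'/\gcd(K',p)=K$. Since $p\mid K$, this forces $K'=pK$.

Thus every instruction can be simulated, and every completed simulation is
correct. We accept at the halting instruction after checking that $K=15$.
\end{proof}

The quantities $1-r$ in this proof are ordinary forward clocks, and a flip is the
update $x:=1-x$. So emptiness is also undecidable for the timed automata with
this update that are introduced in~\cite{ofrs14}, with three clocks and the
constants $0$ and $1$.

\subsection{Stopping Time}

Without promptness, a run may wait after a clock has run out, and the preceding
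proof fails. We instead keep two approximations of the encoded number, whose
errors go in opposite directions.

We use four clocks: two \emph{registers} $x_\downarrow,x_\uparrow$ with values in
$(0,1)$, an accumulator $y$, and a timer $z$. By keeping $\delta$ in the location,
we can use flips and toggles to give a location any rates in $\{-1,0,1\}$. Clocks
that are not mentioned are stopped. To \emph{clear} a clock, run it backwards and
check that it is $0$. To \emph{guess} a register, clear it, run it forwards, and
check that it lies in $(0,1)$.

\begin{lemma}\label{lem:add}
For each register $s$ there are gadgets $\mathrm{Add}^+(s)$ and
$\mathrm{Add}^-(s)$, starting and ending with $z=0$, whose possible effects are
exactly the following. An amount $t$ is added to or subtracted from $y$, with the
result truncated to $[0,1]$, and $s$ receives a new value in $(0,1)$, where
\[
s_{\rm old}>t>s_{\rm new}\quad\text{if }s=x_\downarrow,\qquad\qquad
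s_{\rm old}\le t\le s_{\rm new}\quad\text{if }s=x_\uparrow.
\]
\end{lemma}

\begin{proof}
First run $(s,z,y)$ at rates $(-1,1,\pm1)$ for some time $t$. For $x_\downarrow$
check $s>0$, and for $x_\uparrow$ check $s=0$ and $z<1$. In both cases $z=t<1$,
and the check gives the first inequality. Clear $s$, and run $(s,z)$ at rates
$(1,-1)$. For $x_\downarrow$ check $s>0$ and $z>0$, and for $x_\uparrow$ check
$s<1$ and $z=0$. This gives the second inequality. Finally clear $z$. Any values
satisfying the inequalities are obtained by waiting $t$ and then $s_{\rm new}$.
\end{proof}

Say that a pair $(K_\downarrow,K_\uparrow)$ of positive integers \emph{bounds} the
registers if $x_\downarrow<1/K_\downarrow$ and $x_\uparrow\ge1/K_\uparrow$. We
build two larger gadgets.

The gadget $\mathrm{Test}(U)$ is defined for an ultimately periodic set $U$ of
positive integers, so that the finite control can check that a number of rounds
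lies in $U$. It clears $y$, performs $\mathrm{Add}^+(x_\downarrow)$ some number
$h\in U$ of times, checks $y<1$, performs it once more, and checks $y=1$. It then
clears $y$, performs $\mathrm{Add}^+(x_\uparrow)$ exactly $l-1$ times for some
$l\in U$, checks $y<1$, performs it once more, and checks $y=1$.

The gadget $\mathrm{Scale}(p,q)$, for $p,q\in\{1,2,3\}$, treats each register $s$
in turn. It clears $y$, performs $\mathrm{Add}^+(s)$ exactly $q$ times, and checks
$y<1$. It then guesses $s$ and performs $\mathrm{Add}^-(s)$ exactly $p$ times. It
ends by checking $y>0$ if $s=x_\downarrow$, and $y=0$ if $s=x_\uparrow$.

\begin{lemma}\label{lem:gadgets}
After $\mathrm{Test}(U)$, the pair $(h,l)$ bounds the registers. If
$(K_\downarrow,K_\uparrow)$ bounded them before, then $h\ge K_\downarrow$ and
$l\le K_\uparrow$. If $(K_\downarrow,K_\uparrow)$ bounds the registers before
$\mathrm{Scale}(p,q)$ and both entries are multiples of $q$, then
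$(pK_\downarrow/q,\ pK_\uparrow/q)$ bounds them afterwards.
\end{lemma}

\begin{proof}
In $\mathrm{Test}(U)$, the first $h$ amounts for $x_\downarrow$ exceed its final
value and sum to less than $1$, so that value is below $1/h$. All $h+1$ amounts
are below its initial value and sum to at least $1$, so $h+1>K_\downarrow$. The
$l$ amounts for $x_\uparrow$ are at most its final value and sum to at least $1$,
so that value is at least $1/l$. The first $l-1$ of them are at least its initial
value and sum to less than $1$, so $l-1<K_\uparrow$.

In $\mathrm{Scale}(p,q)$, the check $y<1$ excludes truncation during the
additions. The last check says that the total subtracted is less than the total
added for $x_\downarrow$, and at least the total added for $x_\uparrow$. By
Lemma~\ref{lem:add}, $p\,s_{\rm new}<q\,s_{\rm old}$ in the first case, and
$p\,s_{\rm new}\ge q\,s_{\rm old}$ in the second.
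\end{proof}

\begin{theorem}\label{thm:four}
Language emptiness is undecidable for hourglass automata with four clocks of
capacity $1$, with flips and toggles and without watched clocks.
\end{theorem}

\begin{proof}
Represent counter values $i,j$ by $K=5\cdot2^i3^j$. The automaton clears all
clocks, guesses both registers, and performs $\mathrm{Test}(\{5\})$. It then
follows the machine. Let $p\in\{2,3\}$ be the prime of the counter concerned. An
increment is $\mathrm{Scale}(p,1)$. For a conditional instruction there are two
choices. The automaton may perform $\mathrm{Test}$ with the non-multiples of $p$
and take the zero branch. Alternatively, it may perform $\mathrm{Test}$ with the
multiples of $p$, then $\mathrm{Scale}(1,p)$, and take the other branch. At the
halting instruction it performs $\mathrm{Test}(\{5\})$ and accepts.

Along an accepting run, Lemma~\ref{lem:gadgets} gives a bounding pair after each
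of these gadgets. The ratio $K_\downarrow/K_\uparrow$ is unchanged by
$\mathrm{Scale}$. It is strictly increased by any $\mathrm{Test}$ that changes the
pair. It equals $1$ after both the first and the last test, so no test after the
first changes the pair. By induction, both entries always equal the encoding $K$
of the current counter values, and each branch taken is the correct one. The last
test shows that the machine halts with both counters zero.

Conversely, suppose the machine halts in this way. We keep $x_\uparrow=1/K$
between gadgets by taking equalities in Lemma~\ref{lem:add} and guessing $q/(pK)$
in $\mathrm{Scale}(p,q)$. For $x_\downarrow$, each addition can lose an
arbitrarily small amount, and $\mathrm{Scale}(p,q)$ can end arbitrarily close to
$q/p$ times the old value, from below. The computation is finite, so we can start
just below $1/5$ and choose the losses so that, in every test, all amounts for
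$x_\downarrow$ lie in $(1/(K+1),\,1/K)$. Each test then succeeds with $h=l=K$. The
checks $y<1$ in $\mathrm{Scale}$ succeed because $q\le3<K$. This gives an
accepting run.
\end{proof}

\section{Conclusion and Future Work}

We have strengthened the decidability theorem for two-clock hourglass automata to
a polynomial time bound, and to a regular description of all capacities that give
a nonempty language. Both results come from representing the automaton as a
network whose number of nodes stays fixed during Euclid's algorithm. For prompt
automata, emptiness passes from polynomial time with two clocks to undecidability
with three.

For the original model without promptness, we have proved undecidability with
four clocks, and we have not settled the case of three. Our four-clock
construction uses toggles, so the model with neither promptness nor toggles also
needs further study. We do not know whether two-clock emptiness is P-complete, or
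whether the problem with unknown capacities is PSPACE-complete.

\begin{thebibliography}{99}

\bibitem{aht06} I.~Agol, J.~Hass and W.~Thurston. The computational complexity of
knot genus and spanning area. \emph{Transactions of the AMS} 358, 2006.

\bibitem{ach95} R.~Alur, C.~Courcoubetis, N.~Halbwachs, T.~A.~Henzinger, P.-H.~Ho,
X.~Nicollin, A.~Olivero, J.~Sifakis and S.~Yovine. The algorithmic analysis of
hybrid systems. \emph{Theoretical Computer Science} 138, 1995.

\bibitem{ad94} R.~Alur and D.~L.~Dill. A theory of timed automata.
\emph{Theoretical Computer Science} 126, 1994.

\bibitem{bala24} A.~R.~Balasubramanian. Decidability and complexity of decision
problems for affine continuous VASS. arXiv:2405.11085, 2024.

\bibitem{bd00} B.~B\'erard and C.~Dufourd. Timed automata and additive clock
constraints. \emph{Information Processing Letters} 75, 2000.

\bibitem{bdfp04} P.~Bouyer, C.~Dufourd, E.~Fleury and A.~Petit. Updatable timed
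automata. \emph{Theoretical Computer Science} 321, 2004.

\bibitem{dfs98} C.~Dufourd, A.~Finkel and Ph.~Schnoebelen. Reset nets between
decidability and undecidability. \emph{ICALP}, 1998.

\bibitem{fj15} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed
automata is PSPACE-complete. \emph{Information and Computation} 243, 2015.
arXiv:1302.3109.

\bibitem{hr00} T.~A.~Henzinger and J.-F.~Raskin. Robust undecidability of timed
and hybrid systems. \emph{HSCC}, 2000.

\bibitem{klr26} S.~Krishna, D.~Latha and D.~Reji. Three clocks suffice for
undecidability of timed automata with additive constraints. arXiv:2612.07953,
2026.

\bibitem{mkn08} L.~Manasa, S.~N.~Krishna and K.~Nagaraj. Updatable timed automata
with additive and diagonal constraints. \emph{Computability in Europe}, 2008.

\bibitem{minsky67} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

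\bibitem{ofrs14} Y.~Osada, T.~French, M.~Reynolds and H.~Smallbone. Hourglass
automata. \emph{GandALF}, 2014. arXiv:1408.5965.

\bibitem{rauzy79} G.~Rauzy. \'Echanges d'intervalles et transformations induites.
\emph{Acta Arithmetica} 34, 1979.

\bibitem{tw26} H.~Tan and X.~Wang. Discrete-time reachability in parametric timed
automata is undecidable with two clocks and two parameters. arXiv:2612.39773,
2026.

\bibitem{vk86} M.~Vilain and H.~Kautz. Constraint propagation algorithms for
temporal reasoning. \emph{AAAI}, 1986.

\end{thebibliography}

\end{document}
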